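\documentclass[12pt,letterpaper]{article}
\usepackage[hmargin=0.9in,vmargin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\mA}{\mathcal A}
\newcommand{\mG}{\mathcal G}
\newcommand{\mL}{\mathcal L}
\newcommand{\wh}{\widehat}
\newcommand{\bmin}{\flat_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\SE}{SE}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{\bfseries The Optimal Local Sample Size for the Oracle Property in Robust Decentralized Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
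\maketitle

\begin{abstract}
In decentralized federated learning (DFL) with corrupted local data, an estimator has the oracle property if it performs as though the abnormal clients were known. \citet{wu2025} proved this property for adaptive DFL when each of the $M$ clients holds $n\gg M\log^2(Mn)$ observations, and either the abnormal fraction vanishes or an accurate initial estimator is supplied. We determine how many local observations are needed. In dimension $p$, with smallest abnormal gradient bias $\bmin$, the answer is
$n\asymp\bmin^{-2}(\log M+\sqrt{p\log M}+p/M)$.
Above this level, a polynomial-time decentralized algorithm finds the oracle weights and converges to the oracle estimator itself. It needs no initial estimator, tolerates any abnormal minority, runs on every strongly connected network, and uses two moments instead of eight. Below this level, no method reproduces the oracle estimator, even with a central server and a single abnormal client.
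\end{abstract}

\section{Introduction}

In decentralized federated learning (DFL), $M$ clients with $n$ observations each fit a common model by exchanging messages with their neighbors. When some clients hold corrupted data, the pooled estimator is biased. The natural benchmark is then the oracle estimator, which uses the normal clients only. An estimator has the \emph{oracle property} if it differs from this benchmark by $o_p(N^{-1/2})$, where $N=Mn$.

\citet{wu2025} obtained this property with their adaptive DFL (aDFL) method. It lowers the learning rate of a client whose gradient is large at an initial estimator. Their guarantee has three main restrictions. First, it requires $M\log^2N=o(n)$, which excludes networks with more clients than local observations. Second, the abnormal fraction must vanish, unless an accurate initial estimator comes from elsewhere. Third, the network must be nearly balanced. The theory also assumes a non-vanishing bias and a bounded eighth moment for the norm of the gradient noise. The latter fails for isotropic noise in growing dimension.

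We remove these restrictions and find the exact order of the required local sample size. Let $p$ be the dimension, and let $\bmin$ bound the gradient bias of the abnormal clients from below. The order is
\begin{equation}\label{eq:nstar}
n^\star=\frac{1}{\bmin^2}\Big(\log M+\sqrt{p\log M}+\frac pM\Big).
\end{equation}
For a fixed bias, the number of clients may therefore be exponential in $n$, and the dimension may be of order $\min(n^2/\log M,\,N)$.

The main difficulty is the initial estimator. When $p\gg n$, no client can estimate the parameter alone. Robust averaging of gradients does not resolve this, because heterogeneous normal clients share only a minimizer, and their gradients disagree elsewhere. We let every client follow its own gradient inside a common low-dimensional subspace, which the network enlarges at each step. The component of the error outside this subspace is then the same for all clients. This allows them to help one another without sharing a population loss.

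Our contributions are of two kinds. \textbf{Algorithmically}, we give a spectral version of aDFL that constructs its own initial estimator and does not need the abnormal fraction. \textbf{Theoretically}, we show that it recovers the oracle estimator exactly when $n\ge Cn^\star$ (Theorem~\ref{thm:main}), and that no method can do so when $n\le cn^\star$ (Theorem~\ref{thm:lower}). With a constant abnormal fraction, the first two terms of \eqref{eq:nstar} are needed even to estimate one coordinate at the root-$N$ rate (Theorem~\ref{thm:dense}).

Section~\ref{sec:review} discusses earlier work, and Section~\ref{sec:model} gives the model. The method and all results are in Section~\ref{sec:robust}, and limitations are in Section~\ref{sec:con}. The appendices contain the proofs.

\section{Related Work}\label{sec:review}

\textbf{Robust decentralized learning.}
The closest work is \citet{wu2025}. We adopt its model and its plan of computing trust weights from gradients at an initial estimator. \citet{zhang2026} remove abnormal clients by sample-splitting tests with false discovery control. They allow false messages, which we do not, but they need the normal clients to remain connected. \citet{peng2026} study the robustness of the weighted mean under label poisoning.

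\textbf{Robust centralized learning.}
Against an arbitrarily corrupted fraction $\varrho$ of the clients, an error of order $\varrho/\sqrt n$ is unavoidable \citep{yin2018}. \citet{tian2026} obtain nearly minimax rates of this type for heterogeneous clients with sub-Gaussian gradients. Such rates do not give the oracle property for fixed $\varrho$. For separated sources, \citet{wang2021} prove oracle equivalence with a diverging dimension. They need consistent local estimators and $M=o(\sqrt N)$, that is, $M=o(n)$.

\textbf{Learning from small batches.}
\citet{charikar2017} give each data point its own parameter and couple the parameters by a trace penalty. \citet{diakonikolas2021} downweight points along a leading eigenspace until few large eigenvalues remain. We use both ideas. For mixtures of linear regressions, \citet{jain2023} estimate gradients inside a learned subspace, building on \citet{kong2020}. They pool batches whose expected gradients nearly agree, which our normal clients need not do.

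To our knowledge, no earlier work determines the local sample size needed for the oracle property in this model, or proves that property for general heterogeneous losses when the effective dimension exceeds $n$. The sources of our technical tools are given where the tools appear.

\section{Decentralized Federated Learning with Abnormal Clients}\label{sec:model}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $B(x,R)$ for a closed ball. The projection onto a closed convex set $U$ is $\Pi_U$. Dots denote derivatives in $\theta$. Unnumbered constants $c$ and $C$ may change between occurrences.

\subsection{Problem Description}

Client $m$ holds $n$ observations $(X_i,Y_i)\in\R^p\times\R$, $i\in\mathcal S_m$. For a differentiable loss $\ell$, put
\[
\mL_m(\theta)=\frac1n\sum_{i\in\mathcal S_m}\ell(X_i,Y_i;\theta),\qquad
\flat_m(\theta)=\E_m\dot\ell(X,Y;\theta),\qquad
\Sigma_m(\theta)=\operatorname{Cov}_m\{\dot\ell(X,Y;\theta)\}.
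\]
An unknown set $\mA$ of clients is abnormal, and its complement $\mG$ is normal. Throughout, $\varrho=|\mA|/M<1/2$, with no gap from $1/2$ required. As in \citet{wu2025}, corruption affects the data only, so every client executes the algorithm faithfully. The oracle estimator is
\[
\wh\theta_\mA=\arg\min_{\theta\in\Theta}\mL_\mG(\theta),\qquad
\mL_\mG=\frac1M\sum_{m\in\mG}\mL_m .
\]

\subsection{The DFL Framework}

Messages travel along a known directed graph with row-stochastic weighting matrix $W$. We impose the following conditions.

\begin{condition}[Parameter space]\label{c:space}
The set $\Theta\subset\R^p$ is compact and convex, has diameter at most $r$, and contains the target $\theta_0$.
\end{condition}
\begin{condition}[Sampling]\label{c:sample}
All observations are independent, and their distribution depends only on the client.
\end{condition}
\begin{condition}[Population gradients]\label{c:curv}
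For some $0<\lambda\le L$ and all $\theta\in\Theta$, every client satisfies $\|\flat_m(\theta)-\flat_m(\theta_0)\|\le L\|\theta-\theta_0\|$. Every normal client satisfies $\flat_m(\theta_0)=0$ and $\ip{\flat_m(\theta)}{\theta-\theta_0}\ge\lambda\|\theta-\theta_0\|^2$.
\end{condition}
\begin{condition}[Two moments]\label{c:mom}
For some $\sigma>0$ and $d\in[1,p]$, we have $\|\Sigma_m(\theta)\|\le\sigma^2$ and $\tr\Sigma_m(\theta)\le\sigma^2d$ for all $m$ and all $\theta\in\Theta$.
\end{condition}
\begin{condition}[Network]\label{c:net}
The graph is strongly connected, with diameter $D$.
\end{condition}
\begin{condition}[Bias]\label{c:bias}
For some $\bmin\in(0,1]$, we have $\|\flat_m(\theta_0)\|\ge\bmin$ for all $m\in\mA$.
\end{condition}

We treat $r,\lambda,L,\sigma$ as constants, whereas $M,p,d,\varrho,\bmin$ are arbitrary. The number $d$ is an effective dimension, and the bound on $\|\Sigma_m\|$ always permits $d=p$. Condition~\ref{c:curv} lets the Hessians of normal clients differ by a constant amount.

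Under Condition~\ref{c:net}, all clients can obtain the exact mean of local vectors $x_1,\dots,x_M$. We call this a \emph{network average}. Summing along a shortest-path tree and broadcasting the result takes $2D$ rounds. Alternatively, the finite-time consensus of \citet{sundaram2007} needs no distinguished client. Write $\det(zI-W)=(z-1)q(z)$, and let $\pi$ be the stationary distribution of $W$. The Perron--Frobenius and Cayley--Hamilton theorems give $q(W)/q(1)=\mathbf 1\pi^\top$. The mean is thus a linear combination of the iterates from $M-1$ rounds of neighborhood averaging, started at $x_m/(M\pi_m)$.

\subsection{The Existing Guarantee for aDFL}\label{sec:old}

We call the statistical assumptions of \citet{wu2025}, with $p$ fixed, the \emph{regular setting}. They consist of Conditions~\ref{c:space}, \ref{c:sample} and \ref{c:bias} with fixed $\bmin$, together with the following.
\begin{enumerate}
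\item[(a)] Each $\mL_m$ is convex. Each population loss has an interior minimizer, equal to $\theta_0$ on normal clients, at which its Hessian is at least $\lambda_{\min}I$.
\item[(b)] The centered versions of $\dot\ell$ and $\ddot\ell$ have eighth moments at most $C_{\max}^8$, uniformly on $\Theta$.
\item[(c)] Both $\dot\ell$ and $\ddot\ell$ are Lipschitz in $\theta$, with a random constant whose eighth moment is at most $L_{\max}^8$.
\end{enumerate}
Let $\SE(W)=M^{-1/2}\|W^\top\mathbf 1-\mathbf 1\|$. Their Theorem~3 gives the oracle property in the regular setting under a spectral condition on $W$ and further requirements, which include
\begin{equation}\label{eq:old}
M\to\infty,\qquad M\log^2N=o(n),\qquad \varrho=o(1),\qquad \alpha+\SE(W)=O(N^{-1/2}).
\end{equation}
Here $\alpha$ is the learning rate. Their Corollary~1 drops $\varrho=o(1)$ if an initial estimator with error $o_p(1/\log N)$ is given. Appendix~\ref{app:main} shows that their assumptions imply ours for large $n$, with $d=1$.

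\section{Robust DFL with Small Local Samples}\label{sec:robust}

\subsection{Trust Weights}

A normal client's empirical gradient can have norm of order $\sqrt{d/n}$ even at $\theta_0$. We therefore base the weights on inner products between gradients from disjoint blocks of data.

Given $g_1,\dots,g_K\in\R^p$ and $\tau>0$, let $G_{ik}=\ip{g_i}{g_k}$ for $i\ne k$, and $G_{ii}=0$. Start with $\omega=(1,\dots,1)$, and write $A=\diag(\omega)^{1/2}G\diag(\omega)^{1/2}$. While $\|A\|>K\tau^2$, take a unit eigenvector $v$ whose eigenvalue has modulus $\|A\|$, and replace each $\omega_i$ by $\omega_i-tv_i^2$. Here $t$ is the largest number that keeps all weights nonnegative. Since $v_i=0$ whenever $\omega_i=0$, each pass sets a new weight to zero, so there are at most $K$ passes. On termination, define
\[
\Psi_\tau(g_1,\dots,g_K)=\mathbf 1\Big\{\sum_i\omega_i\ge K/2\Big\}.
\]

\begin{lemma}\label{lem:test}
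Let $K\ge10$, and let $g_1,\dots,g_K$ be independent with mean $\mu$. Suppose their covariances have norm at most $s^2$ and trace at most $s^2d$. Suppose $\tau^2\ge C_0s^2(1+\sqrt{d/K})$, where $C_0$ is a large absolute constant. With probability at least $1-2e^{-K/400}$, we have $\Psi_\tau=1$ if $\|\mu\|\le\tau/2$, and $\Psi_\tau=0$ if $\|\mu\|\ge2\tau$.
\end{lemma}

This lemma serves only as a tool. It combines diagonal deletion \citep{chen2010}, blocking \citep{lugosi2019}, and filtering of the Gram matrix \citep{canonne2023}.

\subsection{The Initial Estimator}

Our iterates must be free to leave $\Theta$. We extend the gradients by a scaled version of the normal map of \citet{robinson1992}:
\begin{equation}\label{eq:h}
h_m(\theta)=\frac{\lambda}{2L^2}\,\flat_m(\Pi_\Theta\theta)+\frac12(\theta-\Pi_\Theta\theta),\qquad\theta\in\R^p .
\end{equation}
A \emph{block estimate} of $h_m(\theta)$ replaces $\flat_m$ by the average of $\dot\ell$ over a block of local observations. Define
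\[
\kappa=\frac{\lambda^2}{8L^2},\qquad \eta=10^{-4}\kappa^3,\qquad
k_0=\lceil16\eta^{-4}\rceil,\qquad T=\lceil2\kappa^{-2}\log(256/\kappa^2)\rceil .
\]
Given a block count $K$ and a tuning parameter $\tau_n$, put
\[
R_j=\frac{2^j\tau_n}{2L},\qquad
n_j=\Big\lfloor\frac{n}{2(T+1)4^jK}\Big\rfloor,\qquad
S=\min\{j\ge0:R_j\ge r\}.
\]
Algorithm~\ref{alg:init} runs through epochs $j=S,\dots,1$. Epoch $j$ reduces the error bound from $R_j$ to $R_{j-1}$. In that epoch, a \emph{fresh batch} means $jK$ disjoint blocks, each of $n_j$ observations not used before. Each client spends at most $\sum_{j\ge1}nj4^{-j}/2=2n/9$ observations in total.

\begin{algorithm}[htb]
\caption{Local Descent in a Shared Subspace}\label{alg:init}
\begin{algorithmic}[1]
\STATE Choose any common center $\vartheta\in\Theta$.
\FOR{$j=S,\dots,1$}
\STATE Set $R=R_j$, $K'=jK$, $V=\{0\}$, and $\theta^{(m)}=\vartheta$ for all $m$.
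\FOR{$t=1,\dots,T$}
\STATE From a fresh batch, client $m$ forms block estimates $g_{m1},\dots,g_{mK'}$ of $h_m(\theta^{(m)})$. It sets $\omega_{mk}=\mathbf 1\{\|g_{mk}\|^2\le9dR^2\}$.
\STATE\label{line:eig} Compute the network average $\Gamma=(MK')^{-1}\sum_{m,k}\omega_{mk}g_{mk}g_{mk}^\top$. Let $Q$ project onto the span of its eigenvectors with eigenvalues above $\eta^2R^2$.
\STATE\label{line:filter} If $\operatorname{rank}Q\ge k_0$, multiply each $\omega_{mk}$ by $1-\|Qg_{mk}\|^2/(9dR^2)$ and return to line~\ref{line:eig}.
\STATE Replace $V$ by $V+\operatorname{range}Q$. Client $m$ computes
\[
\bar g_m=\frac1{K'}\sum_k\Pi_{B(0,2R)}(\Pi_Vg_{mk}),\qquad
\theta^{(m)}\leftarrow\Pi_{B(\vartheta,R)}\Big(\theta^{(m)}-\frac\kappa2\bar g_m\Big).
\]
\ENDFOR
\STATE Draw $K'$ clients uniformly with replacement, and broadcast their iterates as candidates.
\STATE Each client takes one fresh batch. It votes for every candidate at which its block estimates give $\Psi_{\kappa R/4}=1$.
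\STATE Replace $\vartheta$ by the first candidate with more than $M/2$ votes, if there is one.
\ENDFOR
\STATE Return $\wh\theta_{\rm init}=\Pi_\Theta\vartheta$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Accuracy of the initial estimator]\label{thm:init}
Assume Conditions~\ref{c:space}--\ref{c:net}. There are constants $C_1,C_2$, depending only on $r,\lambda,L,\sigma$, with the following property. For $\delta\in(0,1/2]$, let
\begin{equation}\label{eq:eps}
K=\lceil C_1\log(M/\delta)\rceil,\qquad
\varepsilon_n^2=\frac{K+\sqrt{dK}+d/M}{n}.
\end{equation}
If $C_2\varepsilon_n\le\tau_n\le1$, then $\|\wh\theta_{\rm init}-\theta_0\|\le\tau_n/(2L)$ with probability at least $1-\delta/2$. The algorithm uses $O(d\log n)$ network averages, and polynomially many arithmetic operations and eigendecompositions.
\end{theorem}

This theorem needs no separation. Its proof uses Conditions~\ref{c:curv} and \ref{c:mom} on the normal clients only.

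\subsection{Spectral Adaptive Decentralized Federated Learning}

The complete method has three stages.

{\sc Stage 1.} Compute $\wh\theta_{\rm init}$ by Algorithm~\ref{alg:init}.

{\sc Stage 2.} Client $m$ takes $K$ unused blocks of size $n_0$ and averages $\dot\ell(\cdot\,;\wh\theta_{\rm init})$ over each. Its weight $\wh\gamma_m\in\{0,1\}$ is the value of $\Psi_{\tau_n}$ at these averages.

{\sc Stage 3.} Starting from $\wh\theta^{(0)}=\wh\theta_{\rm init}$, all clients iterate
\begin{equation}\label{eq:gd}
\wh\theta^{(t+1)}=\Pi_\Theta\Big[\frac1M\sum_{m=1}^M\big\{\wh\theta^{(t)}-\alpha\wh\gamma_m\dot\mL_m(\wh\theta^{(t)})\big\}\Big].
\end{equation}
This stage uses all $n$ local observations, so sample splitting costs no efficiency.

\begin{theorem}[Exact oracle property]\label{thm:main}
Assume Conditions~\ref{c:space}--\ref{c:bias}. Take $K$ and $\varepsilon_n$ from \eqref{eq:eps}, and let $C_2\varepsilon_n\le\tau_n\le\bmin/3$. This range is nonempty whenever
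\begin{equation}\label{eq:suff}
n\ge\frac{C}{\bmin^2}\Big\{\log\frac M\delta+\sqrt{d\log\frac M\delta}+\frac dM\Big\},
\end{equation}
where $C$ depends only on $r,\lambda,L,\sigma$. With probability at least $1-\delta$, the following hold.
\begin{enumerate}
\item[(1)] $\wh\gamma_m=\mathbf 1\{m\in\mG\}$ for every $m$.
\item[(2)] If $\mL_\mG$ is convex on $\Theta$, with a $(1/\alpha)$-Lipschitz gradient and a unique minimizer, then $\wh\theta^{(t)}\to\wh\theta_\mA$ as $t\to\infty$.
\item[(3)] If in addition $\mL_\mG(\theta)-\mL_\mG(\wh\theta_\mA)\ge\mu\|\theta-\wh\theta_\mA\|^2$ on $\Theta$, then $\|\wh\theta^{(t)}-\wh\theta_\mA\|^2\le r^2(1+2\alpha\mu)^{-t}$.
\end{enumerate}
\end{theorem}

The choice $\tau_n=C_2\varepsilon_n$ involves neither $\bmin$ nor $\varrho$. The hypotheses in (2) and (3) concern only the oracle's own optimization problem. In the regular setting they hold with probability tending to one, which gives a direct comparison with \citet{wu2025}.

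\begin{corollary}[Regular setting]\label{cor:reg}
Assume the regular setting and Condition~\ref{c:net}. Take $d=1$, $\delta=1/N$, $\tau_n=C_2\varepsilon_n$ and $\alpha=1/(2L_{\max})$. There is $c>0$ such that, if $n\to\infty$ and $M\le e^{cn}$, then with probability tending to one,
\[
\|\wh\theta^{(t)}-\wh\theta_\mA\|\le re^{-ct}\qquad\text{for all }t\ge0 .
\]
In particular, every client is within $1/N$ of $\wh\theta_\mA$ after $O(D\log N)$ communication rounds in total.
\end{corollary}

All four requirements in \eqref{eq:old} are thus replaced by $M\le e^{cn}$. Moreover, under \eqref{eq:old} the number of rounds is $O(M\log N)=o(\sqrt N)$. The contraction factor established for aDFL is only $1-O(N^{-1/2})$ per round.

\subsection{The Necessary Local Sample Size}

In the next two theorems, an estimator may be any randomized function of the pooled data. The bounds therefore hold on every network.

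\begin{theorem}[Optimality of the sample size]\label{thm:lower}
There are absolute constants $c,M_0>0$ with the following property. Let $M\ge M_0$, $p\ge1$, $\bmin\in(0,1]$ and $n\le cn^\star$. Then there are a set $\Theta$ and a strongly convex loss with Lipschitz gradient such that every estimator $\wh\theta$ satisfies
\[
P(\wh\theta=\wh\theta_\mA)\le2M^{-1/4}
\]
for some client distributions with $|\mA|=1$. These distributions obey Conditions~\ref{c:space}--\ref{c:mom} and \ref{c:bias} with $(r,\lambda,L,\sigma,d)=(80,1,2,6,p)$.
\end{theorem}

With $\delta=1/M$ and $d=p$, condition \eqref{eq:suff} becomes $n\ge Cn^\star$. Hence Theorems~\ref{thm:main} and \ref{thm:lower} match up to a constant factor, in every dimension and for every positive bound on the number of abnormal clients below $M/2$.

One might hope that approximate agreement with the oracle needs far fewer observations. Consider the \emph{Gaussian location model}, in which $\ell=\|x-\theta\|^2/2$, $\Theta=B(0,5)$, and client $m$ samples from $N(\theta_m,I_p)$ with $\theta_m\in\Theta$. Condition~\ref{c:bias} then reads $\|\theta_m-\theta_0\|\ge\bmin$ for $m\in\mA$.

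\begin{theorem}[Failure of the root-$N$ rate]\label{thm:dense}
For each $\epsilon\in(0,1/2)$ there are $c_\epsilon,M_\epsilon>0$ with the following property. Let $M\ge M_\epsilon$, $\bar\varrho\in(0,1/2)$, $\bmin\in(0,1]$ and $n\bmin^2\le c_\epsilon(\log M+\sqrt{p\log M})$. For every estimator $\wh\theta$, some Gaussian location model satisfying Condition~\ref{c:bias} and $\varrho\le\bar\varrho$ has first-coordinate error
\[
P\Big(|(\wh\theta-\theta_0)_1|\ge\frac{\bar\varrho\,M^{1/2-\epsilon}}{40\sqrt N}\Big)\ge0.4 .
\]
\end{theorem}

If $p\le N$, the oracle estimator here equals the mean of the normal data with probability tending to one. Its first coordinate has error $O_p(N^{-1/2})$. So the oracle property of \citet{wu2025} is unattainable in this range whenever $\bar\varrho M^{1/2-\epsilon}\to\infty$. For fixed $\bar\varrho$, the whole network improves on one normal client by at most a factor of order $M^{\epsilon}$.

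\section{Conclusion}\label{sec:con}

The local sample size needed to recover the oracle estimator is of order \eqref{eq:nstar}, and a decentralized algorithm attains it under any abnormal minority. The result has limitations. First, the upper bound concerns a modified algorithm, and we make no new claim about the original aDFL weights. Second, the algorithm uses bounds on $r,\lambda,L,\sigma,d$, exchanges $p\times p$ matrices, and has very conservative constants. We have not tested it numerically. Third, clients that falsify messages remain outside the model.

\appendix

\section{Proof of Lemma~\ref{lem:test}}

Write $\|H\|_{\infty\to1}$ for the maximum of $x^\top Hy$ over sign vectors $x,y$. We use three published facts.

\begin{enumerate}
\item[(F1)] \emph{Symmetrization and contraction} \citep{ledoux1991}. For independent integrable vectors $e_i$, independent random signs $\zeta_i$ and a bounded set $U$,
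\[
\E\sup_{u\in U}\sum_i|\ip{e_i}u|\le\sup_{u\in U}\sum_i\E|\ip{e_i}u|+2\E\sup_{u\in U}\Big\langle\sum_i\zeta_ie_i,u\Big\rangle .
\]
\item[(F2)] \emph{Grothendieck factorization} \citep[see][]{tropp2009}. Every real matrix $H$ equals $D_1FD_2$, where $D_1,D_2$ are nonnegative diagonal, $\tr D_1^2=\tr D_2^2=1$, and $\|F\|\le2\|H\|_{\infty\to1}$.
\item[(F3)] \emph{Hamming concentration} \citep[Proposition 2.1.1]{talagrand1995}. Let $\mathcal E$ have probability at least $1/2$ in a product of $J$ probability spaces. The points at Hamming distance at least $k$ from $\mathcal E$ have probability at most $2e^{-k^2/J}$.
\end{enumerate}
The use of a factorization to extract a submatrix of small norm follows \citet{le2017}.

\begin{lemma}\label{lem:subset}
Let $e_1,\dots,e_J$ be independent and centered, with covariances of norm at most $s^2$ and trace at most $s^2d$. Let $H$ be their Gram matrix with the diagonal set to zero. Fix a unit vector $u$ and $\beta\in(0,1)$. With probability at least $1-2e^{-\beta^2J/4}$, some set $I$ with $|I|\ge(1-\beta)J$ satisfies
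\[
\max_{i\in I}\|e_i\|^2\le\frac{16s^2d}\beta,\qquad
\max_{i\in I}\ip{e_i}u^2\le\frac{16s^2}\beta,\qquad
\|H_{II}\|\le\frac{3072s^2}\beta(J+\sqrt{dJ}).
\]
On this event, $\|J^{-1}\sum_{i\in I}e_ie_i^\top\|\le C\beta^{-1}s^2(1+d/J)$ for an absolute constant $C$.
\end{lemma}

\begin{proof}
Fix a set $Z$ of indices. Fact (F1) for the unit ball gives
\[
\E\max_{y_k=\pm1}\Big\|\sum_{k\notin Z}y_ke_k\Big\|\le Js+2s\sqrt{dJ}.
\]
Next condition on $(e_k)_{k\notin Z}$, and apply (F1) to $(e_i)_{i\in Z}$ with $U=\{\sum_{k\notin Z}y_ke_k:y_k=\pm1\}$. Since $\E\ip{e_i}{e_k}^2\le s^4d$ for $i\ne k$,
\[
\E\|H_{ZZ^c}\|_{\infty\to1}\le Js(Js+2s\sqrt{dJ})+2\sum_{k\notin Z}\E\Big|\Big\langle\sum_{i\in Z}\zeta_ie_i,e_k\Big\rangle\Big|\le4s^2J(J+\sqrt{dJ}).
\]
For a uniformly random $Z$, each pair $i\ne k$ lies in $Z\times Z^c$ with probability $1/4$. Hence $\E\|H\|_{\infty\to1}\le\Lambda:=16s^2J(J+\sqrt{dJ})$.

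Put $x_i=\{\|e_i\|^2/d+\ip{e_i}u^2\}/(Js^2)$. By Markov's inequality, the event
$\mathcal E=\{\|H\|_{\infty\to1}/\Lambda+\sum_ix_i\le6\}$
has probability at least $1/2$. At a point of $\mathcal E$, factor $H$ by (F2). The numbers $x_i+(D_1)_{ii}^2+(D_2)_{ii}^2$ sum to at most $8$, so at most $\beta J/2$ of them exceed $16/(\beta J)$. The remaining indices satisfy the first two bounds. Their submatrix has norm at most $12\Lambda\cdot16/(\beta J)$, which is the third bound.

By (F3), with the stated probability the sample differs from a point of $\mathcal E$ in at most $\beta J/2$ coordinates. Deleting these indices too preserves all three bounds. Finally, $\sum_{i\in I}e_ie_i^\top$ has the same norm as the Gram matrix $H_{II}+\diag(\|e_i\|^2)_{i\in I}$. This gives the last claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Apply Lemma~\ref{lem:subset} to $e_i=g_i-\mu$, with $\beta=1/10$ and $u$ parallel to $\mu$. Write $G_{II}=\|\mu\|^2(\mathbf 1\mathbf 1^\top-\mathrm{Id})+E$. The matrix $E$ has zero diagonal and off-diagonal entries $H_{ik}+\ip\mu{e_i}+\ip\mu{e_k}$. For large $C_0$,
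\[
\|E\|\le CK\{s^2(1+\sqrt{d/K})+s\|\mu\|\}\le K\tau(\tau+\|\mu\|)/100 .
\]

Suppose $\|\mu\|\le\tau/2$. In every pass, $\|A_{II}\|\le\|G_{II}\|\le K\tau^2/2<\|A\|/2$. The eigenvector equation, restricted to $I$, gives
\[
\|A\|\,\|v_I\|\le\tfrac12\|A\|\,\|v_I\|+\|A\|\,\|v_{I^c}\| .
\]
Thus $\|v_{I^c}\|^2\ge1/5$, so at least a fifth of the removed weight comes from $I^c$. The total removed is at most $5|I^c|\le K/2$, and $\Psi_\tau=1$.

Suppose $\|\mu\|\ge2\tau$ and $\Psi_\tau=1$. The final weights have $w:=\sum_{i\in I}\omega_i\ge0.4K$, so $w-1\ge0.3K$. Evaluate the quadratic form of $A$ at $(\omega_i^{1/2}\mathbf 1\{i\in I\})_i$. Since $\sum_{i\in I}\omega_i^2\le w$,
\[
K\tau^2w\ge\omega_I^\top G_{II}\omega_I\ge\|\mu\|^2(w^2-w)-\|E\|w\ge0.29K\|\mu\|^2w .
\]
This contradicts $\|\mu\|^2\ge4\tau^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:init}}

\textbf{Step 1: the extended gradients.}
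For $m\in\mG$ and all $\theta\in\R^p$, we claim
\begin{equation}\label{eq:hprop}
\|h_m(\theta)\|\le\|\theta-\theta_0\|,\qquad
\ip{h_m(\theta)}{\theta-\theta_0}\ge\kappa\|\theta-\theta_0\|^2 .
\end{equation}
Let $a=\|\Pi_\Theta\theta-\theta_0\|$, $b=\|\theta-\Pi_\Theta\theta\|$ and $\chi=\lambda/L\le1$. Then $\max(a,b)\le\|\theta-\theta_0\|\le a+b$ and $\|h_m(\theta)\|\le(\chi a+b)/2$. This gives the first bound. Since $\ip{\theta-\Pi_\Theta\theta}{\Pi_\Theta\theta-\theta_0}\ge0$, the second follows from
\[
2\ip{h_m(\theta)}{\theta-\theta_0}\ge\chi^2a^2-\chi ab+b^2\ge\tfrac12(\chi^2a^2+b^2)\ge\tfrac14\chi^2(a+b)^2 .
\]

\textbf{Step 2: the noise level.}
We have $4^S\le\max(1,16r^2L^2/\tau_n^2)$ and $K/n\le\tau_n^2/C_2^2\le1/C_2^2$. For large $C_2$, every $j\le S$ therefore has $n_j\ge1$, and hence
\begin{equation}\label{eq:nj}
n_j\ge n/\{4(T+1)4^jK\}.
\end{equation}
Fix an epoch $j$ and suppose $\|\vartheta-\theta_0\|\le R=R_j$. This holds for $j=S$. Given the past, the normal clients' block estimates are independent and unbiased. Their covariances have norm at most $s^2=\sigma^2/(4L^2n_j)$ and trace at most $s^2d$. By \eqref{eq:nj},
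\begin{equation}\label{eq:snr}
\frac{s^2}{R^2}\Big(1+\sqrt{\frac dK}+\frac d{MK}\Big)\le\frac{4\sigma^2(T+1)\varepsilon_n^2}{\tau_n^2}\le\frac{4\sigma^2(T+1)}{C_2^2}.
\end{equation}

Consider one of the $T$ descent steps. Index the $J=|\mG|K'>MK'/2$ normal blocks by $i=(m,k)$, and write $\av$ for the average over them. For a quantity depending only on $m$, this is the average over $\mG$. Write $g_i=h_i+e_i$, where $h_i=h_m=h_m(\theta^{(m)})$. The iterates lie in $B(\vartheta,R)$, so $\|h_i\|\le2R$.

Put $\xi^2=\eta^2/(Tk_0)$, so that $\xi^2\le\eta^4/4$. Apply Lemma~\ref{lem:subset} with $\beta=\eta^2$, and use \eqref{eq:snr} with $C_2$ large. Except with conditional probability $2e^{-\eta^4K'/8}$, some set $I$ of normal blocks satisfies
\begin{equation}\label{eq:good}
|I|\ge(1-\eta^2)J,\qquad\max_{i\in I}\|e_i\|^2\le dR^2,\qquad
\Big\|\frac1J\sum_{i\in I}e_ie_i^\top\Big\|\le\xi^2R^2 .
\end{equation}
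We work on this event in Steps 3 and 4.

\textbf{Step 3: the subspace captures the normal gradients.}
All blocks in $I$ start with weight one. A pass through line~\ref{line:filter} with $q=\operatorname{rank}Q\ge k_0$ removes total weight
\begin{equation}\label{eq:removed}
\frac{MK'\tr(Q\Gamma)}{9dR^2}\ge\frac{MK'q\eta^2}{9d}.
\end{equation}
The weight removed from $I$ is at most
\[
\frac{\sum_{i\in I}(2\|h_i\|^2+2\|Qe_i\|^2)}{9dR^2}\le\frac{J(8+2q\xi^2)}{9d}\le\frac{Jq\eta^4}{9d}.
\]
This is at most a fraction $\eta^2J/(MK')$ of the weight removed in the pass. The initial total weight is at most $MK'$, so $I$ loses at most $\eta^2J$ over all passes. For the final weights, $\omega_i'=\omega_i\mathbf 1\{i\in I\}$ therefore satisfies $\av(1-\omega_i')\le2\eta^2$.

Let $V$ be the enlarged subspace, and let $u\perp V$. Then $u^\top\Gamma u\le\eta^2R^2\|u\|^2$, and so
\begin{align}
\av\ip u{h_i}^2&\le2\av\omega_i'\ip u{g_i}^2+2\av\omega_i'\ip u{e_i}^2+4R^2\|u\|^2\av(1-\omega_i')\notag\\
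&\le(4\eta^2+2\xi^2+8\eta^2)R^2\|u\|^2\le16\eta^2R^2\|u\|^2 .\label{eq:bias}
\end{align}

Let $z_m=\bar g_m-\Pi_Vh_m$. Since $\Pi_Vh_i\in B(0,2R)$, each summand of $\bar g_m$ differs from $\Pi_Vh_i$ by at most $\min(\|\Pi_Ve_i\|,4R)$. Also $\dim V\le Tk_0$. Jensen's inequality and \eqref{eq:good} give
\begin{equation}\label{eq:noise}
\av\|z_m\|^2\le Tk_0\xi^2R^2+16\eta^2R^2=17\eta^2R^2 .
\end{equation}
This bound uses only the spectral norm in \eqref{eq:good}, so the dependence of $V$ on the noise is harmless.

\textbf{Step 4: contraction.}
Let $\Delta_m=\theta^{(m)}-\theta_0$ and $F=\av\|\Delta_m\|^2\le4R^2$. Both ball projections in the algorithm are radial, so every iterate lies in $\vartheta+V$. Consequently,
\[
\Delta_m-\Pi_V\Delta_m=u:=(\vartheta-\theta_0)-\Pi_V(\vartheta-\theta_0)
\]
is the same vector for all clients, and $\|u\|\le R$. We may thus apply \eqref{eq:bias} to the middle term in
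\[
\ip{\Delta_m}{\bar g_m}=\ip{\Delta_m}{h_m}-\ip u{h_m}+\ip{\Delta_m}{z_m}.
\]
Together with \eqref{eq:hprop}, \eqref{eq:noise} and the Cauchy--Schwarz inequality, this yields
\[
\av\ip{\Delta_m}{\bar g_m}\ge\kappa F-13\eta R^2,\qquad
\av\|\bar g_m\|^2\le2F+34\eta^2R^2 .
\]
Because $\theta_0\in B(\vartheta,R)$, projecting onto this ball does not increase the error. The next value of $F$ is therefore at most
\[
F-\kappa(\kappa F-13\eta R^2)+\frac{\kappa^2}4(2F+34\eta^2R^2)\le\Big(1-\frac{\kappa^2}2\Big)F+14\kappa\eta R^2 .
\]
Initially $F\le R^2$. After $T$ steps,
\[
F\le(e^{-\kappa^2T/2}+28\eta/\kappa)R^2\le\kappa^2R^2/128 .
\]
At least half of the normal clients, and hence a quarter of all clients, now hold an iterate within $\kappa R/8$ of $\theta_0$.

\textbf{Step 5: the vote.}
Such an iterate is among the candidates except with probability $(3/4)^{K'}$. By \eqref{eq:snr}, Lemma~\ref{lem:test} applies at level $\kappa R/4$. Its conclusion holds for all normal clients and all candidates except with probability $2MK'e^{-K'/400}$.

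By \eqref{eq:hprop}, a candidate within $\kappa R/8$ of $\theta_0$ then receives every normal vote, which is a majority. Conversely, any majority for a candidate $\theta$ includes a normal client $m$. For this client, $\kappa\|\theta-\theta_0\|\le\|h_m(\theta)\|<\kappa R/2$. The new center is therefore within $R_{j-1}$ of $\theta_0$.

\textbf{Step 6: conclusion.}
By induction, $\|\wh\theta_{\rm init}-\theta_0\|\le R_0$ except with probability at most
\[
\sum_{j\ge1}\big\{2Te^{-\eta^4jK/8}+(3/4)^{jK}+2MjKe^{-jK/400}\big\}\le CMe^{-cK}.
\]
Here $c$ and $C$ depend only on $\kappa$. We choose $C_1$ so that $K\ge10$, $CMe^{-cK}\le\delta/2$ and $2Me^{-K/400}\le\delta/2$.

Inequality \eqref{eq:removed} holds for any data. It limits the number of downweighting passes in a step to $9d/(k_0\eta^2)\le d$. Each epoch thus needs $O(d)$ network averages, including broadcasts and vote counts, and $S=O(\log n)$. \qed

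\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:reg}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The claim about \eqref{eq:suff} follows from \eqref{eq:eps}. On the event of Theorem~\ref{thm:init}, Condition~\ref{c:curv} gives
\[
\|\flat_m(\wh\theta_{\rm init})\|\le\tau_n/2\quad(m\in\mG),\qquad
\|\flat_m(\wh\theta_{\rm init})\|\ge\bmin-\tau_n/2\ge2\tau_n\quad(m\in\mA).
\]
Stage 2 needs $Kn_0\le n/4$ unused observations per client. These are available and independent of $\wh\theta_{\rm init}$. By \eqref{eq:nj},
\[
(\sigma^2/n_0)(1+\sqrt{d/K})\le4\sigma^2(T+1)\varepsilon_n^2\le\tau_n^2/C_0
\]
for large $C_2$. By Lemma~\ref{lem:test}, all weights are correct except with further probability $2Me^{-K/400}\le\delta/2$. This proves (1).

Given (1), recursion \eqref{eq:gd} is projected gradient descent on $\mL_\mG$. For a convex function with a $(1/\alpha)$-Lipschitz gradient, the standard one-step bound \citep[Lemma 2.3]{beck2009} is
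\[
2\alpha\{\mL_\mG(\wh\theta^{(t+1)})-\mL_\mG(\wh\theta_\mA)\}\le\|\wh\theta^{(t)}-\wh\theta_\mA\|^2-\|\wh\theta^{(t+1)}-\wh\theta_\mA\|^2 .
\]
Summing over $t$ shows that the loss tends to its minimum. Compactness and uniqueness give (2). Inserting the growth bound on the left gives (3).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reg}]
In the regular setting, Condition~\ref{c:mom} holds with $\sigma=C_{\max}$ and $d=1$. Each $\flat_m$ is $L_{\max}$-Lipschitz, and $\flat_m(\theta_0)=0$ for $m\in\mG$. A normal client's population Hessian is positive semidefinite on $\Theta$. It is at least $\lambda_{\min}I/2$ within distance $\lambda_{\min}/(2L_{\max})$ of $\theta_0$. Integrating along segments gives Condition~\ref{c:curv} with
\[
L=L_{\max},\qquad\lambda=\tfrac12\lambda_{\min}\min\{1,\lambda_{\min}/(2L_{\max}r)\}.
\]
Since $\varepsilon_n^2\le C(\log N)/n$, Theorem~\ref{thm:main} applies for small $c$ and large $n$.

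By Chebyshev's inequality, with probability tending to one, $\dot\mL_\mG$ and $\ddot\mL_\mG$ are $2L_{\max}$-Lipschitz and $\ddot\mL_\mG(\theta_0)\succeq\lambda_{\min}I/3$. Then $\ddot\mL_\mG\succeq\lambda_{\min}I/4$ on $\Theta\cap B(\theta_0,r_0)$, where $r_0=\lambda_{\min}/(24L_{\max})$. Also $\dot\mL_\mG(\theta_0)=o_p(1)$, so convexity places every minimizer in $B(\theta_0,r_0/2)$ with probability tending to one.

A segment from $\wh\theta_\mA$ to any $\theta\in\Theta$ then stays in $B(\theta_0,r_0)$ for an initial fraction at least $\min\{1,r_0/(2r)\}$ of its length. Taylor's formula and first-order optimality give the growth bound in (3) with a fixed $\mu>0$. Stages 1 and 3 together need $O(\log N)$ network averages.
\end{proof}

\textbf{The network assumptions of \citet{wu2025} imply Condition~\ref{c:net}.}
Let $P=I-\mathbf 1\mathbf 1^\top/M$. Their spectral condition implies $\|PW\|\le\rho$ for a fixed $\rho<1$. Suppose the graph is not strongly connected. Then some set of $k$ clients, $0<k<M$, sends nothing to its complement. Let $x$ be the indicator of this set, and let $f=k-\mathbf 1^\top Wx$. Since $Wx$ vanishes outside the set,
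\[
(1-k/M)(k-f)=\ip{Px}{PWPx}\le\rho k(1-k/M).
\]
Hence $(1-\rho)k\le f\le\sqrt{Mk}\,\SE(W)$, and $\SE(W)\ge(1-\rho)M^{-1/2}$. This contradicts \eqref{eq:old} for large $n$.

\section{Proofs of the Lower Bounds}

We first define the Gaussian alternatives used in both proofs. The random signs are the usual device in high-dimensional testing \citep{ingster2003}. Write $\flat=\bmin$. Suppose that, for some $c'>0$,
\begin{equation}\label{eq:small}
n\flat^2\le c'(\log M+\sqrt{p\log M}),\qquad\log M\ge\max\{1,1/(12c')\}.
\end{equation}
If $p-1\le\log M$, set $a=\max(1,2\flat\sqrt n)$ and $b=0$. Otherwise, set $a=1$ and $b=\flat\sqrt{n/(p-1)}$. In both cases,
\begin{equation}\label{eq:ab}
1\le a^2\le12c'\log M,\qquad b^2\sqrt{p-1}\le3c'\sqrt{\log M}.
\end{equation}
Let $Q_{s,t}$ be the law of $(as,bt\zeta)\in\R^p$, where $\zeta$ is uniform on $\{\pm1\}^{p-1}$. For $s,t\in[0,2]$, its support lies in $B(0,5\sqrt n)$. For $s,t\in[1,2]$ and $x\in[0,1/2]$, its support is at distance at least $\flat\sqrt n$ from $(ax,0,\dots,0)$. We use these laws as priors for $\sqrt n\,\theta_m$. The scaled local means, distributed as $N(\sqrt n\,\theta_m,I_p)$, are sufficient statistics.

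\subsection{Proof of Theorem~\ref{thm:lower}}

Take $c=10^{-5}$. We construct a law $P_0$ for the data and laws $P_1,\dots,P_M$. Each $P_m$ is a mixture of admissible models with $\mA=\{m\}$, and
\begin{equation}\label{eq:second}
\E_0(dP_m/dP_0)^2\le M^{1/2}.
\end{equation}

\textbf{Case 1: $p/M\le\log M+\sqrt{p\log M}$.}
Here \eqref{eq:small} holds with $c'=2c$ for large $M$. Use the Gaussian location model with $\theta_0=0$. Under $P_0$ all means vanish. Under $P_m$, client $m$ instead has $\sqrt n\,\theta_m\sim Q_{1,1}$. By \eqref{eq:ab},
\[
\E_0(dP_m/dP_0)^2=e^{a^2}\cosh^{p-1}(b^2)\le e^{a^2+(p-1)b^4/2}\le M^{1/2}.
\]

\textbf{Case 2: $p/M>\log M+\sqrt{p\log M}$.}
Now $p\ge2$ and $N\flat^2\le2cp$. We hide the abnormality in one of exponentially many spherical caps, adapting an idea of \citet{feldman2016}. Let $J=\lceil e^{p/16}\rceil$. Hoeffding's inequality for random sign vectors and a union bound give unit vectors $u_1,\dots,u_J$ with pairwise inner products at most $1/2$.

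Let the response $y$ be an integer with binary digits $y_1,\dots,y_J$. Set
\[
\Theta=B(0,40\flat),\qquad
\ell(x,y;\theta)=\frac12\|x-\theta\|^2+\frac1{\flat^2}\sum_{q=1}^Jy_q\big(\ip{u_q}\theta-36\flat\big)_+^2 .
\]
Since $40\sqrt3<72$, at most one positive part is nonzero at any point of $\Theta$.

Draw one index $q^*$ uniformly. Under $P_0$, every observation has $X\sim N(38\flat u_{q^*},I_p)$ and independent Bernoulli$(\flat^2/2)$ digits. The law $P_m$ is the same, except that digit $q^*$ is always zero on client $m$.

Given $q^*$, every population loss is $1$-strongly convex with a $2$-Lipschitz gradient on $\Theta$. The normal gradient vanishes at $\theta_0=37\flat u_{q^*}$, where the abnormal gradient is $-\flat u_{q^*}$. The positive parts are at most $4\flat$, so every gradient covariance is at most $33I_p$. The models are therefore admissible.

Let $\Lambda_q$ be the likelihood ratio of all $N$ features under $q^*=q$, relative to standard normal features. Put $\pi_q=\Lambda_q/\sum_k\Lambda_k$, and
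\[
Z_q=(1-\flat^2/2)^{-n}\,\mathbf 1\{\text{digit $q$ is always zero on client }m\}.
\]
Then $dP_m/dP_0=\sum_q\pi_qZ_q$. Under $P_0$, the $Z_q$ are independent of each other and of the features. They have mean one and variance at most $e^{n\flat^2}$. With $\E_*$ denoting expectation under standard normal features,
\[
\E_0\sum_q\pi_q^2\le\E_0\max_q\pi_q=\frac1J\E_*\max_q\Lambda_q\le\frac1J\Big(\sum_q\E_*\Lambda_q^2\Big)^{1/2}=J^{-1/2}e^{722N\flat^2}.
\]
Hence $\E_0(dP_m/dP_0)^2\le1+\exp(723N\flat^2-p/32)\le2$, which gives \eqref{eq:second}.

\textbf{Conclusion in both cases.}
Let $\wh\theta_{-m}$ minimize the pooled loss without client $m$. Fix $k\ne m$, and condition on everything except the features of client $k$. This determines $\wh\theta_{-k}$. By first-order optimality, a tie $\wh\theta_{-m}=\wh\theta_{-k}$ confines the feature mean of client $k$ to a point, or to a half-line if $\wh\theta_{-k}$ is on the boundary of $\Theta$. Ties thus have probability zero unless $p=1$ and $|\wh\theta_{-m}|=5$. That event has $P_m$-probability at most $1/M$, by Chebyshev's inequality.

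Let $E_m$ be the event that $\wh\theta$ equals $\wh\theta_{-m}$ and no other $\wh\theta_{-k}$. These events are disjoint. By \eqref{eq:second} and the Cauchy--Schwarz inequality,
\[
\frac1M\sum_mP_m(\wh\theta=\wh\theta_{-m})\le\frac1M+\frac{M^{1/4}}M\sum_mP_0(E_m)^{1/2}\le2M^{-1/4}.
\]
Some component of some $P_m$ satisfies the same bound. \qed

\subsection{Proof of Theorem~\ref{thm:dense}}

We use two priors with matching moments, as in \citet{cai2011}. See \citet{kotekal2024} for the univariate problem without separation. Choose $c'=c_\epsilon$ so that $360ec'/\epsilon=e^{-12/\epsilon}$. Take $M$ large enough that \eqref{eq:small} holds and $J=\lfloor(\epsilon/6)\log M\rfloor\ge1$. Put $x=\bar\varrho M^{-\epsilon}/20$.

Let $l_0,\dots,l_J$ be the Lagrange basis for the nodes $t_i=1+i/J$. Over complex $z$,
\[
\sum_i\max_{|z|\le1}|l_i(z)|\le\sum_i\frac{(3J)^J}{i!\,(J-i)!}\le(6e)^J\le M^{\epsilon/2}.
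\]
By the Schwarz lemma, $\sum_i|l_i(x)-l_i(0)|\le2xM^{\epsilon/2}$. Define the signed measure
\[
\nu=\sum_{i,k}\{l_i(x)-l_i(0)\}\,l_k(0)\,Q_{t_i,t_k}.
\]
Its coefficients sum to zero, and their absolute values sum to at most $2xM^\epsilon$. Splitting them by sign gives $\nu=\nu_+-\nu_-$, where both parts have the same mass $\beta\le\bar\varrho/20$. Consider the probability measures
\[
\nu_0=\frac{Q_{0,0}+\nu_+}{1+\beta},\qquad\nu_1=\frac{Q_{x,0}+\nu_-}{1+\beta}.
\]
If $f$ is a polynomial of degree at most $J$, then $\int f\,dQ_{s,t}$ has degree at most $J$ in each of $s$ and $t$. Interpolation gives $\int f\,d\nu=\int f\,dQ_{x,0}-\int f\,dQ_{0,0}$. So $\nu_0$ and $\nu_1$ share all moments up to degree $J$.

Let $\phi$ be the standard normal density on $\R^p$. Put $f_i=\nu_i*\phi$ and $\Delta=\nu_1-\nu_0$. Since $f_0\ge\phi/2$,
\[
\chi^2(f_1\|f_0)\le2\int\frac{(f_1-f_0)^2}\phi=2\sum_{k>J}\frac1{k!}\iint\ip\mu{\mu'}^k\,d\Delta(\mu)\,d\Delta(\mu').
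\]
For $k>J$, we have $\log M\le6k/\epsilon$. Draw $\mu$ and $\mu'$ independently from any two laws $Q_{s,t}$ with $s,t\in[0,2]$. Khintchine's inequality and \eqref{eq:ab} give
\[
(\E|\ip\mu{\mu'}|^k)^{1/k}\le4a^2+4b^2\sqrt{k(p-1)}\le360c'k/\epsilon .
\]
Using $k!\ge(k/e)^k$, we obtain $\chi^2(f_1\|f_0)\le8\sum_{k>J}e^{-12k/\epsilon}\le16M^{-2}$.

Under hypothesis $i\in\{0,1\}$, draw the $M$ vectors $\sqrt n\,\theta_m$ independently from $\nu_i$. The two laws of the data are within total variation distance $(e^{16/M}-1)^{1/2}$. Call a client abnormal if its mean comes from $\nu_+$ or $\nu_-$. Condition~\ref{c:bias} then holds, and the first coordinates of the two targets differ by $ax/\sqrt n\ge x/\sqrt n$.

Under one of the hypotheses, any estimator therefore errs by at least $x/(2\sqrt n)$ with probability at least $0.45$, provided $M$ is large. By Markov's inequality, $|\mA|>\bar\varrho M$ has prior probability at most $0.05$. Some admissible configuration thus has error probability at least $0.4$. Finally, $x/(2\sqrt n)=\bar\varrho M^{1/2-\epsilon}/(40\sqrt N)$. \qed

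\end{document}
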